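# Two-Sided List Coupling: The List Sizes Multiply

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties with shared randomness and no communication draw $K$ samples from $p$ and $L$ samples from $q$, and succeed if their lists intersect. Rowan, Phan and Khisti [13] proposed this relaxation of distribution coupling as an open direction. We determine its optimal failure probability when the log-likelihood ratio of $p$ and $q$ varies by at most $\varepsilon$. For fixed $K$ and $L$, in the worst case over alphabets, it is $\Theta(\varepsilon^{KL})$. In comparison, lists obtained by Poisson matching can fail with probability $\Omega(\varepsilon^{K+L-1})$. The upper bound comes from a simple sampler that returns i.i.d. lists and does not need to know $\varepsilon$. The lower bound holds for every scheme and combines a fixed-point theorem with a Jacobian estimate. For fixed $\varepsilon$ and $K=L\to\infty$, the two bounds show that the optimal error exponent is quadratic in $K$, up to a factor $\log\log K$. We also show that, for small $\varepsilon$, failure can be avoided entirely if and only if the alphabet has at most $KL$ symbols.

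## 1 Introduction

In coupling without communication, Alice knows a distribution $p$, Bob knows a distribution $q$, and they use shared random numbers to draw samples that should agree as often as possible. With one sample each, the worst-case answer is known. Gumbel-max sampling fails with probability at most $2\delta/(1+\delta)$ at total variation distance $\delta$ [6], and no scheme has a better guarantee [1].

Rowan, Phan and Khisti [13] allowed Alice a list of $K$ samples and introduced Gumbel-max list sampling (GLS). Their conclusion asks for sampling techniques when Bob has a list as well and any common entry counts as a match. The natural candidate has each party list the earliest arrivals of a shared Poisson process [9]. Under that rule, an extra sample for Bob gains at most one power of the distance between $p$ and $q$. We show that it can gain $K$ powers, and no more.

We measure distance in the Hilbert projective metric
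$$d_{\mathrm H}(p,q)=\max_i\ln\frac{p_i}{q_i}-\min_i\ln\frac{p_i}{q_i},$$
where $i$ ranges over the common support, and $d_{\mathrm H}=\infty$ if the supports differ. Thus $d_{\mathrm H}(p,q)\le\varepsilon$ says that $p$ and $q$ have logit vectors differing by at most $\varepsilon/2$ in each coordinate. This models the numerical mismatch between devices that [13] lists as a limitation of compression with common randomness. Our results are as follows.

1. We introduce *grid list sampling*, whose i.i.d. lists of sizes $K$ and $L$ are disjoint with probability at most $(1-e^{-2\varepsilon})^{KL}$ on every alphabet.
2. We prove that no scheme improves on the order $\varepsilon^{KL}$, even if the entries of a list may be dependent. The bound is explicit in $K$, $L$ and $\varepsilon$.
3. We show that $KL$ is the exact alphabet-size threshold for coupling that never fails.
4. We deduce the optimal order of the error when an exact sample is sent to a mismatched list decoder.

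## 2 Related work

**Couplings with lists.** The generalized Poisson matching lemma of Li and Anantharam [9] compares the ranks of one point of a Poisson process under two distributions. Liu et al. [10] used it to improve the acceptance bound of [13] to one whose failure term is exponentially small in $K$. We call the earliest arrivals of such a process a *Poisson list*. These lists are a weighted form of Broder's bottom-$K$ sketches [2], and they are our main point of comparison. One-sided lists have also been studied without replacement [8, 18] and across several decoders [14]. We know of no earlier scheme with exponent $KL$, or of a corresponding converse.

**Quorum systems.** A full row of a grid meets every set that has one cell in each row. This is the idea of the grid protocol [5], and we borrow it. The averaging step in our converses is the usual argument for bounding the load of a quorum system [12]. It is also known that the gap between the top two Gumbel scores controls the stability of the winner; see, for example, [17]. Our sampler chooses its quorums by such gaps, defined so that the choice does not bias the samples.

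**Topological lower bounds.** Sperner's lemma and the Poincaré–Miranda theorem bound list sizes in rounding and replicable learning [4, 7, 16]. Those arguments produce one bad input, and our bound for fixed alphabets is of the same kind. To obtain the exact order in $\varepsilon$, we must bound the *measure* of the bad inputs independently of the dimension. Mirzakhani and Vondrák [11] measure the set where two cells of a Sperner partition meet, which corresponds to $K=L=1$. Our use of a surjection and a Jacobian bound follows the pattern of the Alexandrov–Bakelman–Pucci method [3].

## 3 Grid List Sampling

### 3.1 Problem setup

Let $\Omega=\{1,\dots,N\}$. Write $\mathcal R$ for the shared randomness, whose law does not depend on $p$ or $q$.

**Definition 1.** A *$(K,L)$-scheme* is a pair of measurable maps
$$(p,\mathcal R)\mapsto(X^{(1)},\dots,X^{(K)}),\qquad (q,\mathcal R)\mapsto(Y^{(1)},\dots,Y^{(L)})$$
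such that every $X^{(k)}$ has law $p$ and every $Y^{(l)}$ has law $q$. The scheme is *i.i.d.* if the entries within each list are independent. A *miss* occurs when the lists have no symbol in common. The optimal miss probabilities are
$$P_N(K,L,\varepsilon)=\inf_{\text{schemes on }\Omega}\ \sup_{d_{\mathrm H}(p,q)\le\varepsilon}\Pr[\text{miss}],\qquad P(K,L,\varepsilon)=\sup_N P_N(K,L,\varepsilon).$$

All schemes that we construct are i.i.d., while the lower bounds apply to arbitrary schemes.

### 3.2 The sampler

Consider first $K=L=2$, and place four independent Gumbel-max races in a $2\times2$ grid. Each party sees, under its own distribution, the winner of every race and the margin by which it won. A race with a large margin has the same winner for both parties. Alice outputs both winners in the row containing her largest margin. Bob does not know which row this is, so he outputs the clearest winner of each row. They can miss only if all four races are close.

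For the samples to be exact, the margin must be independent of the winner. This fails for the ordinary top-two Gumbel gap, so we let the winning symbol also compete for second place.

A *race* consists of i.i.d. $\operatorname{Exp}(1)$ variables $S_0,S_1,\dots,S_N$. Under $p$, symbol $i$ arrives at the two times $S_i/p_i$ and $(S_i+S_0)/p_i$. Let $\tau_1<\tau_2$ be the two earliest of these $2N$ times. The *winner* $W(p)$ is the symbol that arrives at $\tau_1$, and the *margin* is $G(p)=\ln(\tau_2/\tau_1)$.

**Algorithm 1 (Grid list sampling).** The parties share independent races indexed by a row $l\in\{1,\dots,L\}$ and a column $k\in\{1,\dots,K\}$.

1. Alice finds the cell $(l^*,k^*)$ that maximizes $G_{l,k}(p)$. She outputs $X^{(k)}=W_{l^*,k}(p)$ for $1\le k\le K$.
2. For each row $l$, Bob finds the column $k_l$ that maximizes $G_{l,k}(q)$. He outputs $Y^{(l)}=W_{l,k_l}(q)$.

Each party uses $O(KLN)$ operations. We first record that the samples are valid. All proofs are in Appendix A.

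**Proposition 1.** *Grid list sampling is an i.i.d. $(K,L)$-scheme.*

**Theorem 1 (Two-sided list matching lemma).** *For every $\varepsilon\ge0$ and all $p,q$ with $d_{\mathrm H}(p,q)\le\varepsilon$, grid list sampling satisfies*
$$\Pr[\text{miss}]\le(1-e^{-2\varepsilon})^{KL}\le(2\varepsilon)^{KL}.$$

The earlier methods fall short of this order even on two symbols.

**Proposition 2.** *Let $\lambda=e^{\varepsilon/2}$, $p=(\lambda,1)/(1+\lambda)$ and $q=(1,\lambda)/(1+\lambda)$, so that $d_{\mathrm H}(p,q)=\varepsilon$.*

1. *GLS with $K$ proposals misses with probability at least $2^{1-K}(\lambda-1)/(2K+\lambda-1)$.*
2. *Poisson lists of sizes $K$ and $L$ miss with probability at least $\binom{K+L}{K}2^{-K-L}(1-1/\lambda)^{K+L-1}$.*

The exponent of $\varepsilon$ is therefore at most $1$ for GLS and at most $K+L-1$ for Poisson lists. With eight samples per party, Theorem 1 raises it from at most $15$ to $64$.

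## 4 Optimality of the product exponent

### 4.1 A lower bound for all schemes

**Theorem 2.** *Let $0<\varepsilon\le1$, let $m\ge KL$ be an integer, and put*
$$\gamma=1-\frac{KL}{m+1},\qquad r=2+\ln\min\{K,L\}.$$
*Then, for every $N$,*
$$P_N(K,L,\varepsilon)\ \ge\ \frac\gamma2\left(\frac{\gamma\,\varepsilon}{66\,r^{3/2}}\right)^{m}-\frac{6\max\{K,L\}}{N}.$$

In the proof, Bob receives random logits and Alice receives a noisy copy. Call Bob's input *flat* if every symbol appears in Alice's list with conditional probability somewhat below $1/L$. At a flat input, no list of $L$ symbols can reliably meet hers.

A fixed-point argument shows that every input can be moved to a flat one by lowering only the logits of symbols that Alice lists often there. At most $m$ symbols are of this kind. The Jacobian of the resulting map therefore has at most $m$ nontrivial rows, however large $N$ is, and this bounds the measure of the flat inputs from below.

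**Corollary 1.** *For fixed $K$ and $L$, we have $P(K,L,\varepsilon)=\Theta(\varepsilon^{KL})$ as $\varepsilon\to0$. Moreover, uniformly over $K,L\ge1$ and $0<\varepsilon\le1$,*
$$\frac1{KL}\ln\frac1{P(K,L,\varepsilon)}=\ln\frac1\varepsilon+O\!\left(\ln\ln\frac{8\min\{K,L\}}{\varepsilon}\right).$$

For fixed $\varepsilon$ and $K\to\infty$, Theorem 1 and Corollary 1 give
$$e^{-O(K^2\ln\ln K)}\le P(K,K,\varepsilon)\le e^{-\Omega(K^2)}.$$
Lists of size $O(\sqrt{\ln(1/\eta)})$ thus suffice for miss probability $\eta$. By Proposition 2, Poisson lists need size $\Omega(\ln(1/\eta))$.

### 4.2 Fixed alphabets

Theorem 2 uses an alphabet that grows as $\varepsilon$ shrinks. The next result identifies the alphabet size at which the obstruction first appears.

**Theorem 3.**

1. *If $N\le KL$ and $\varepsilon\le\ln(3/2)$, some i.i.d. $(K,L)$-scheme has miss probability zero whenever $d_{\mathrm H}(p,q)\le\varepsilon$.*
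2. *If $N>KL$ and $0<\varepsilon\le1$, then $P_N(K,L,\varepsilon)\ge c\,\bigl(\varepsilon/\ln(2/\varepsilon)\bigr)^{KL}$, where $c>0$ depends only on $K$ and $L$.*

Adding one symbol to an alphabet of size $KL$ therefore changes the optimum from $0$ to $\varepsilon^{KL+o(1)}$.

### 4.3 Limitations

The product law concerns multiplicative closeness and has no analogue in total variation. For $p=(1-\delta,\delta,0)$ and $q=(1-\delta,0,\delta)$, i.i.d. lists miss with probability at least $\delta^{\min\{K,L\}}$, since the shorter list may contain only its private symbol. Our bounds also do not determine the constant in $\Theta(\varepsilon^{KL})$, or whether the iterated logarithm in Corollary 1 is needed.

## 5 Application to compression with a mismatched decoder

Consider the following variant of the coding problem in [13]. An encoder holding $q$ must draw $Y\sim q$ and may send one of $L_{\max}$ messages. A decoder holding $p$ uses the message and the shared randomness to output $K$ guesses. An error occurs if no guess equals $Y$.

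**Proposition 3.** *Some code has error probability at most $(1-e^{-\varepsilon})^{KL_{\max}}$ whenever $d_{\mathrm H}(p,q)\le\varepsilon$. For fixed $K$ and $L_{\max}$, the optimal error probability, in the worst case over such pairs and over alphabets, is $\Theta(\varepsilon^{KL_{\max}})$ as $\varepsilon\to0$.*

The code uses its message to name the clearest of $L_{\max}$ races, and its error bound is doubly exponential in the number of bits sent. The bound in [13, Proposition 4] decays like $1/(KL_{\max})$, although it covers a broader setting with separate decoders and no closeness assumption.

## 6 Conclusion

Under bounded logit mismatch, the optimal order of the failure probability depends on the two list sizes only through their product. Poisson lists attain that order when one list has a single entry, by the code of Proposition 3 with $L_{\max}=1$, and in no other case. It remains open whether $P(K,L,\varepsilon)\ge(c\varepsilon)^{KL}$ holds for $\varepsilon\le1$ with an absolute constant $c>0$.

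## Appendix A: Proofs

Symbols of probability zero never arrive and are ignored, as are ties, which have probability zero. Two elementary facts will be used repeatedly.

**Shifts.** Suppose $d_{\mathrm H}(p,q)\le\varepsilon$. Replacing $p$ by $q$ adds $\ln(p_i/q_i)$ to the logarithm of each arrival time of symbol $i$, and these increments lie in an interval of length $\varepsilon$. The difference between the log-times of two given arrivals therefore changes by at most $\varepsilon$. The same holds for the difference between two order statistics, because each order statistic moves by an amount in that interval.

**Poisson races.** Give each symbol $i$ an independent unit-rate Poisson process and divide its times by $p_i$. The merged times $\tau_1<\tau_2<\cdots$ form a unit-rate Poisson process. Their labels $Z_1,Z_2,\dots$ are i.i.d. with law $p$ and are independent of the times. The Poisson list of size $K$ is $(Z_1,\dots,Z_K)$. Given $\tau_{k+1}$, the earlier times are distributed as $k$ independent uniform points of $(0,\tau_{k+1})$, so
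$$\Pr[\tau_{k+1}\le e^{\varepsilon}\tau_1]=(1-e^{-\varepsilon})^k.\tag{1}$$

### A.1 Proof of Proposition 1

Consider one race. The first arrival times $S_i/p_i$ are independent exponentials with rates $p_i$. Hence $W(p)\sim p$ and $\tau_1\sim\operatorname{Exp}(1)$ are independent.

Condition on $W(p)=j$ and on $\tau_1$. The variables $S_i/p_i-\tau_1$ for $i\ne j$ are independent exponentials with rates $p_i$, and $S_0/p_j$ is an independent exponential with rate $p_j$. The minimum of all these is $\tau_2-\tau_1$. It is therefore $\operatorname{Exp}(1)$ and independent of $(W(p),\tau_1)$. Consequently $\tau_1/\tau_2$ is uniform on $(0,1)$, and
$$W(p)\sim p\quad\text{and}\quad G(p)\sim\operatorname{Exp}(1)\quad\text{are independent.}\tag{2}$$

Conditionally on all of Alice's margins, her $KL$ winners are thus i.i.d. with law $p$. She selects $K$ distinct cells using only the margins, so her list is i.i.d. with law $p$. The same argument applies to Bob. ∎

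### A.2 Proof of Theorem 1

Suppose $G_{l^*,k^*}(p)>2\varepsilon$. A margin changes by at most $\varepsilon$ when $p$ is replaced by $q$. Bob's cell in row $l^*$ therefore satisfies
$$G_{l^*,k_{l^*}}(q)\ge G_{l^*,k^*}(q)>\varepsilon .$$
In that race, the first arrival under $q$ leads every other arrival by more than $\varepsilon$ in log-time, so it is also first under $p$. Hence $Y^{(l^*)}=X^{(k_{l^*})}$.

A miss thus requires all $KL$ of Alice's margins to be at most $2\varepsilon$. By (2), this has probability $(1-e^{-2\varepsilon})^{KL}$. ∎

### A.3 Proof of Proposition 2

**GLS.** The method uses i.i.d. $\operatorname{Exp}(1)$ variables $S_i^{(k)}$ and sets
$$X^{(k)}=\arg\min_i S_i^{(k)}/p_i,\qquad Y=\arg\min_i\min_k S_i^{(k)}/q_i.$$
Let $M\sim\operatorname{Exp}(2K)$ be the smallest of the $2K$ variables, and suppose it lies in the pair indexed by $k^*$. The other variable in that pair exceeds $M$ by an independent $\operatorname{Exp}(1)$ amount. It is therefore below $\lambda M$ with probability $(\lambda-1)/(2K+\lambda-1)$, and in that case $X^{(k^*)}=1$ and $Y=2$.

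Independently, with probability $2^{1-K}$, every other pair has $S_1^{(k)}<S_2^{(k)}$, which gives $X^{(k)}=1$. The two events together cause a miss.

**Poisson lists.** Merge the two unscaled processes and call the times $T_1<T_2<\cdots$. Consider the event that exactly $K$ of the first $K+L$ labels equal $1$ and that $T_{K+L}<\lambda T_1$. By (1) and the independence of labels and times, its probability is the stated bound.

On this event, scaling by $p$ moves those $K$ arrivals of symbol $1$ ahead of every arrival of symbol $2$. Scaling by $q$ moves the $L$ arrivals of symbol $2$ ahead of every arrival of symbol $1$. The lists are therefore disjoint. ∎

### A.4 Proof of Theorem 2

We use three standard results.

- *Poincaré–Miranda.* A continuous map $\Phi:\prod_j[a_j,b_j]\to\mathbb R^N$ has a zero if, for each $j$, $\Phi_j\le0$ on the face $t_j=a_j$ and $\Phi_j\ge0$ on the face $t_j=b_j$.
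- *Area inequality.* If $U\subseteq\mathbb R^N$ is open and $\Psi:U\to\mathbb R^N$ is $C^1$, then $\operatorname{vol}\Psi(U)\le\int_U|\det D\Psi|$.
- *Khintchine's inequality.* For independent uniform signs $\sigma_j$ and real $r\ge2$, we have $\mathrm E|\sum_j b_j\sigma_j|^r\le r^{r/2}(\sum_j b_j^2)^{r/2}$.

The first lemma gives the dimension-free bound on the measure of flat inputs. For $t\in(0,1]^N$, define $u(t)$ by $u_j(t)=-2\ln t_j$.

**Lemma 1.** *Let $\theta>\theta_0:=K/(m+1)$. Let $F:\mathbb R^N\to[0,1]^N$ be a $C^1$ map such that, for all $u$ and $j$:*

1. *$\sum_i F_i(u)\le K$;*
2. *$F_j(u)=0$ if $u_j=0$;*
3. *$\|\nabla F_j(u)\|_2\le\Lambda$ if $F_j(u)\le\theta$.*

*Then the set $U=\{t\in(0,1)^N:\max_jF_j(u(t))<\theta\}$ satisfies*
$$\operatorname{vol}U\ge\left(1+\frac{3\Lambda}{\theta-\theta_0}\right)^{-m}.$$

*Proof.* Choose a $C^1$ function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\theta_0]$, equals $0$ on $[\theta,\infty)$, and satisfies $|\psi'|\le 3/(2(\theta-\theta_0))$. Cubic interpolation gives such a function. Define
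$$\Psi_j(t)=t_j\,\psi\bigl(F_j(u(t))\bigr).$$

We first show that $\Psi(U)\supseteq(0,1)^N$. Fix $v\in(0,1)^N$ and consider the box $\prod_j[v_j,1]$. On the face $t_j=v_j$ we have $\Psi_j\le v_j$. On the face $t_j=1$, assumption 2 gives $\Psi_j=1>v_j$. By Poincaré–Miranda, $\Psi(t)=v$ for some $t$ in the box. Since $v_j<1$, we have $t_j<1$. Since $v_j>0$, we have $F_j(u(t))<\theta$. Hence $t\in U$.

Next we bound the Jacobian on $U$. We have
$$\frac{\partial\Psi_j}{\partial t_i}=\psi(F_j)\,\mathbf 1\{i=j\}-2\,\frac{t_j}{t_i}\,\psi'(F_j)\,\frac{\partial F_j}{\partial u_i}.$$
Conjugating by $\operatorname{diag}(t)$ removes the factors $t_j/t_i$ and preserves the determinant. Row $j$ of the resulting matrix is
$$\psi(F_j)\,e_j-2\psi'(F_j)\,\nabla F_j.$$
If $F_j\le\theta_0$, this row is the unit vector $e_j$. By assumption 1, at most $m$ indices have $F_j>\theta_0$. By assumption 3, each of their rows has norm at most $1+3\Lambda/(\theta-\theta_0)$. The area inequality and Hadamard's inequality now give
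$$1\le\int_U|\det D\Psi|\le\left(1+\frac{3\Lambda}{\theta-\theta_0}\right)^m\operatorname{vol}U.\qquad∎$$

The second lemma shows that bounded noise provides the required gradient estimate.

**Lemma 2.** *Let $r\ge2$. Let $z_1,\dots,z_N$ be i.i.d. with density proportional to $(1-z^2)^r$ on $[-1,1]$, and put $\xi=(\varepsilon/2)(z_1,\dots,z_N)$. For every measurable $h:\mathbb R^N\to\{0,1\}$, the function $H(u)=\mathrm E\,h(u+\xi)$ is $C^1$ and satisfies*
$$\|\nabla H(u)\|_2\le\frac{4r^{3/2}}{\varepsilon}\,H(u)^{1-1/r}.$$

*Proof.* The density of $\xi$ is $C^1$ and compactly supported, and its gradient vanishes wherever the density does. Differentiating the convolution shows that $H$ is $C^1$ with
$$\nabla H(u)=\frac2\varepsilon\,\mathrm E[h(u+\xi)\,s],\qquad s_j=\frac{2rz_j}{1-z_j^2}.$$
Since $1-z^2\ge1-z$ on $[0,1]$,
$$\mathrm E|s_j|^r=(2r)^r\,\frac{\int_0^1z^r\,dz}{\int_0^1(1-z^2)^r\,dz}\le(2r)^r.$$
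The $s_j$ are independent and symmetric. For a unit vector $a$, apply Khintchine's inequality conditionally on the $|s_j|$, and then Jensen's inequality with weights $a_j^2$:
$$\mathrm E|a\cdot s|^r\le r^{r/2}\,\mathrm E\Bigl(\sum_ja_j^2s_j^2\Bigr)^{r/2}\le r^{r/2}\sum_ja_j^2\,\mathrm E|s_j|^r\le(2r^{3/2})^r.$$
Hölder's inequality gives $|a\cdot\nabla H|\le(2/\varepsilon)\,H^{1-1/r}\cdot2r^{3/2}$, as required. ∎

*Proof of Theorem 2.* We prove the bound for arbitrary $K$ and $L$, with $r=2+\ln L$ and error term $6K/N$. The theorem follows by giving the name Alice to the party with the longer list. The only property of Bob's list that we use is that it is a set of at most $L$ symbols determined by $q$ and $\mathcal R$.

**The random instance.** Take $t$ uniform on $(0,1)^N$ and $\xi$ as in Lemma 2, independent of each other and of $\mathcal R$. Put
$$u=u(t),\qquad x=u+\xi,\qquad p=\operatorname{softmax}(x),\qquad q=\operatorname{softmax}(u).$$
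Then $d_{\mathrm H}(p,q)\le\varepsilon$ always. Write $A(x)$ and $B(u)$ for the sets of symbols in the two lists, and let
$$A^\circ(x)=\{j\in A(x):x_j>\varepsilon/2\}.$$

**Discarding the lowest symbols.** The symbols with $x_j\le\varepsilon/2$ have total weight $\sum e^{x_j}\le Ne^{\varepsilon/2}$. The total weight of all symbols is at least $e^{-\varepsilon/2}(\min_jt_j)^{-2}$. Each entry of Alice's list has law $p$, so
$$\Pr[A^\circ(x)\ne A(x)]\le KNe^{\varepsilon}\,\mathrm E\bigl[(\min_jt_j)^2\bigr]=\frac{2KNe^\varepsilon}{(N+1)(N+2)}\le\frac{6K}N.\tag{3}$$

**Flat inputs.** Fix a value of $\mathcal R$, and for $u\in\mathbb R^N$ define
$$F_j(u)=\Pr\nolimits_\xi[j\in A^\circ(u+\xi)].$$
Assumption 1 of Lemma 1 holds because $|A^\circ|\le K$, and assumption 2 holds because $\xi_j\le\varepsilon/2$.

Take $\theta=(1-\gamma/2)/L$. Since $\theta_0=(1-\gamma)/L$, we have $\theta-\theta_0=\gamma/(2L)$. If $F_j\le\theta$, then
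$$F_j^{1-1/r}\le L^{-1}L^{1/r}\le e/L.$$
By Lemma 2, $F$ is $C^1$ and assumption 3 holds with $\Lambda=4e\,r^{3/2}/(\varepsilon L)$. Lemma 1 yields
$$\operatorname{vol}U\ge\left(1+\frac{24e\,r^{3/2}}{\gamma\varepsilon}\right)^{-m}\ge\left(\frac{\gamma\varepsilon}{66\,r^{3/2}}\right)^m,\tag{4}$$
where we used $24e<65.3$ and $r^{3/2}/(\gamma\varepsilon)>2$.

**Misses at flat inputs.** Bob's set does not depend on $\xi$. For $t\in U$, it follows that
$$\Pr\nolimits_\xi[A^\circ(u+\xi)\cap B(u)\ne\emptyset]\le\sum_{j\in B(u)}F_j(u)\le L\theta=1-\frac\gamma2.$$
For every value of $\mathcal R$, the sets $A^\circ(x)$ and $B(u)$ are thus disjoint with probability at least $\gamma/2$ times the right side of (4).

Averaging over $\mathcal R$ and subtracting (3) bounds the miss probability on the random instance from below. The supremum over instances is at least this average. ∎

### A.5 Proof of Corollary 1

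Theorem 1 gives $P\le(2\varepsilon)^{KL}$, which supplies one direction of both claims. For the other direction, let $N\to\infty$ in Theorem 2. The choice $m=KL$ proves the first claim.

For the second claim, put $\ell=\ln(8\min\{K,L\}/\varepsilon)$, so that $\ell\ge r\ge2$ and $\ell\ge\ln(1/\varepsilon)$. Choose $m=\lfloor KL(1+1/\ell)\rfloor$. Then $\gamma>1/(\ell+1)$, and
$$\ln\frac1P\le\ln(2\ell+2)+KL\Bigl(1+\frac1\ell\Bigr)\Bigl[\ln\frac1\varepsilon+\ln\bigl(66(\ell+1)\ell^{3/2}\bigr)\Bigr]=KL\Bigl[\ln\frac1\varepsilon+O(\ln\ell)\Bigr].\qquad∎$$

### A.6 Proof of Theorem 3

**Part 1.** We construct two small sets that always intersect, and then extend each to an i.i.d. list.

Partition $\Omega$ into at most $L$ rows of at most $K$ symbols each, and let the parties share one Poisson race. Write $a_i(p)$ for the log-time of the first arrival of symbol $i$ under $p$, and set
$$C(p)=\{i:a_i(p)\le\min_ja_j(p)+\varepsilon\}.$$
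Alice's *core* is the intersection of $C(p)$ with the row of her winner. Bob's core contains, for each row that meets $C(q)$, the symbol of that row with the smallest $a_i(q)$. The cores lie in $C(p)$ and $C(q)$ and have sizes at most $K$ and $L$, respectively. Each contains its owner's winner.

Let $j$ be Alice's winner. By the shift property, $j\in C(q)$. Bob's core therefore contains a symbol $b$ in the row of $j$ with $a_b(q)\le a_j(q)$. Shifting back gives $a_b(p)\le a_j(p)+\varepsilon$, so $b$ also belongs to Alice's core.

We now extend Alice's core $D$ to a list; Bob's core is handled in the same way. If $K=1$, then $D=\{Z_1\}$ and there is nothing to do. Assume $K\ge2$.

Let $J$ be the number of arrivals up to time $e^\varepsilon\tau_1$, so that $D\subseteq\{Z_1,\dots,Z_J\}$. The variable $J$ is independent of the labels. By (1), $\Pr[J>k]=\rho^k$ with $\rho=1-e^{-\varepsilon}\le1/3$.

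Let $\mathcal U$ be a family of subsets of $\Omega$ that is closed under taking supersets, and put
$$\alpha=\Pr[\{Z_1\}\in\mathcal U],\qquad\beta=\Pr[\{Z_1\}\notin\mathcal U,\ \{Z_1,\dots,Z_K\}\in\mathcal U].$$
Suppose that $D\in\mathcal U$ and $\{Z_1\}\notin\mathcal U$. Then $J\ge2$. Since $Z_1\in D$ and $|D|\le K$, there is a set $I\subseteq\{2,\dots,\max\{J,K\}\}$ of size $K-1$ with $\{Z_1\}\cup\{Z_i:i\in I\}\in\mathcal U$. Conditioning on $J$ and taking a union bound over $I$ gives
$$\Pr[D\in\mathcal U]\le\alpha+\beta\left(\Pr[J\ge2]+\mathrm E\binom{J-1}{K-1}\right)=\alpha+\beta\left(\rho+\Bigl(\frac\rho{1-\rho}\Bigr)^{K-1}\right)\le\alpha+\beta.$$
The right side equals $\Pr[\{Z_1,\dots,Z_K\}\in\mathcal U]$.

Strassen's theorem [15] states that two random elements of a finite partially ordered set can be coupled with the first below the second whenever every upward-closed set is at least as likely under the second. Hence $D$ can be coupled with an i.i.d. $K$-tuple from $p$ whose entries include all of $D$.

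Such couplings form a polytope, and choosing its point of least Euclidean norm makes the choice measurable in $p$. Alice uses fresh randomness to draw the tuple from its conditional law given $D$. Each list contains its core, so the lists intersect almost surely.

**Part 2.** Put $n=KL$ and use distributions supported on the first $n+1$ symbols. For an integer $M$ to be chosen, let
$$V=\Bigl\{x\in\mathbb Z_{\ge0}^{n+1}:\sum_jx_j=M\Bigr\},\qquad p^x=\operatorname{softmax}(\varepsilon x/2).$$
The standard edgewise triangulation of the simplex $\operatorname{conv}V$ has vertex set $V$. Any two vertices $x,y$ of one cell satisfy $\|x-y\|_\infty\le1$, and hence $d_{\mathrm H}(p^x,p^y)\le\varepsilon$. Write $A(x)$ and $B(y)$ for the parties' sets of symbols on inputs $p^x$ and $p^y$.

Call $\mathcal R$ *regular* if $A(x)\subseteq\{j\le n+1:x_j>0\}$ for all $x\in V$. Every $x$ has a coordinate of size at least $M/(n+1)$, so a union bound gives
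$$\Pr[\mathcal R\text{ is not regular}]\le(M+1)^n\,Kn\,e^{-\varepsilon M/(2n+2)}.$$
This is at most $1/2$ for $M=\lceil C\varepsilon^{-1}\ln(2/\varepsilon)\rceil$, where $C$ is large enough in terms of $K$ and $L$.

Fix a regular $\mathcal R$. Send each $x\in V$ to the uniform distribution on $A(x)$, and extend affinely over the cells. This continuous map takes each face of $\operatorname{conv}V$ into the corresponding face of the probability simplex. Every such map is onto, by a standard consequence of Brouwer's theorem. There are therefore convex weights $w_x$ on the vertices of one cell such that
$$\sum_xw_x\,\frac{\mathbf 1\{j\in A(x)\}}{|A(x)|}=\frac1{n+1}\qquad\text{for all }j\le n+1.$$
For any vertex $y$ of that cell, $|A(x)|\le K$ and $|B(y)|\le L$ imply
$$\sum_xw_x\,|A(x)\cap B(y)|\le\frac{KL}{n+1}<1.$$
Some vertex $x$ of the cell thus has $A(x)\cap B(y)=\emptyset$.

There are at most $(3M+3)^n$ ordered pairs in $V$ with $\|x-y\|_\infty\le1$, and we have shown that their miss probabilities sum to at least $1/2$. One pair therefore has miss probability at least $\frac12(3M+3)^{-n}$, which proves the claim. ∎

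### A.7 Proof of Proposition 3

The parties share $L_{\max}$ independent Poisson races. The encoder selects the race with the largest ratio $\tau_{K+1}/\tau_1$ under $q$, sends its index, and takes its first label as $Y$. The selection depends only on the times, so $Y\sim q$. The decoder outputs the first $K$ labels of that race under $p$.

Suppose the selected ratio exceeds $e^\varepsilon$. By the shift property, the encoder's first arrival still precedes, under $p$, every arrival ranked $K+1$ or later under $q$. It is then among the decoder's first $K$ arrivals. By (1), the error probability is at most $(1-e^{-\varepsilon})^{KL_{\max}}$.

For the converse, take any code and form the union of the decoder's guesses over all messages. This is a set of at most $KL_{\max}$ symbols determined by $p$ and $\mathcal R$, and an error occurs whenever $Y$ lies outside it. Apply the bound proved in Appendix A.4, with the encoder as Alice holding a list of size one, this union as Bob's list, and $m=KL_{\max}$. Letting $N\to\infty$ gives the lower bound $\Omega(\varepsilon^{KL_{\max}})$. ∎
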